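# A Short Proof of the Sample Size Bound for Estimating Graphlet Statistics via Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Wang and Lui estimate graphlet concentrations from consecutive steps of a random walk, and their main theorem bounds the number of steps needed for a given relative error. Their proof rests on a Chernoff–Hoeffding bound for non-reversible Markov chains, which itself takes several pages of spectral analysis. We prove the theorem from first principles. The analytic work consists of a geometric series, the inequality $1-x\le e^{-x}$, and Markov's inequality. The proof compares the numerator and denominator of the estimator directly, gives explicit constants, and shows that the factor depending on the initial distribution can be dropped.

## 1. Introduction

A graphlet is a small connected graph, regarded as a pattern that may occur as an induced subgraph of a network. Its concentration is the fraction of connected $k$-node induced subgraphs that match the pattern. When a network can be explored only by following edges, it is natural to estimate this fraction with a random walk. Chen, Li, Wang and Lui [1] do so by sliding a window along a walk on $d$-node subgraphs and re-weighting what the window sees.

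**Research Problem.** The main theorem of [1] (Theorem 3 there) says that this estimator has relative error at most $\epsilon$, with probability greater than $1-\delta$, once the number of samples satisfies

$$
n\ \ge\ \xi\,\frac{W}{\Lambda}\,\frac{\tau}{\epsilon^2}\,\log\frac{\|\varphi\|_{\pi_e}}{\delta}. \tag{1}
$$

Here $\xi$ is a constant, $\tau$ is the mixing time of the walk, and $\varphi$ is the initial distribution. The quantity $M=W/\Lambda$ bounds the ratio of a sample's weight to its mean. Precise definitions are in Section 2.

**Challenges.** The windows form a non-reversible chain, even though the walk is reversible. Moreover, (1) is *linear* in $M$, which is large for rare graphlets. A concentration inequality that uses only the range of the weights gives $M^2$.

*Our goal is a proof of (1) that is short even when all of the concentration argument is written out.*

### 1.1 Related Works and Existing Problems

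The proof in [1] applies the inequality of Chung, Lam, Liu and Mitzenmacher [2] separately to the numerator and the denominator of the estimator. The difficulty lies in that inequality. Its proof splits the walk into interleaved subwalks and turns the mixing time into a spectral bound by reversiblization. It then establishes four operator estimates and solves a coupled recursion for two components of a vector.

Other inequalities of comparable strength also rely on $L^2$ analysis. Lezaud [3] and Paulin [4] use eigenvalue perturbation, and Zhu [5] uses perturbation of a Feynman–Kac resolvent. Saks, Srinivasan and Valieva [6] use product moments and negative association, while keeping the subwalks and the spectral lemma of [2].

Several short proofs of Markov chain concentration are known, but applied here they lose the linear dependence on $M$. The Hoeffding-type bounds of Glynn and Ormoneit [7] and Kachaiev [8] give $M^2$. The Bernstein-type bound of Huang and Li [9] gives $M^{3/2}$.

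Our tools are classical. The closest in method is [7], which derives concentration from a bounded solution of the Poisson equation. Building a multiplicative supermartingale from a positive test function goes back to Donsker and Varadhan [10]; Cerf [11] uses it for non-asymptotic bounds. Correcting a test function by a small multiple of a Poisson solution is the perturbed test function method [12]. What we add is the pointwise comparison (5), which makes these tools give a relative-error bound for a ratio with no variance computation. We have not seen this step elsewhere.

### 1.2 Our Contributions

**Self-contained proof.** We prove (1) without quoting any concentration inequality or any lemma of [1]. The proof uses no eigenvalues, time reversal, subwalks or variance estimates.

**Stronger guarantee.** The bound holds with $\|\varphi\|_{\pi_e}$ replaced by $1$, for every initial distribution. For $\delta\le1/2$ one may take $\xi=600$, whatever the graph and the graphlet size.

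Section 2 defines the estimator. Section 3 states three lemmas and the theorem, Section 4 treats a second estimator from [1], and Section 5 concludes. The proofs are in the appendix.

## 2. Preliminary

### 2.1 Notations and Definitions

Let $G$ be a finite, simple, connected graph. Fix integers $1\le d<k$ and put $l=k-d+1$. Logarithms are natural. For a function $f$ on a finite set, write $\operatorname{osc}(f)=\max f-\min f$.

**Graphlets.** Let $g_1,\dots,g_m$ be the connected $k$-node graphs, up to isomorphism. Let $C_j$ count the induced copies of $g_j$ in $G$, and put $C=\sum_j C_j$. We fix a type $i$ and wish to estimate $c_i=C_i/C$.

**Subgraph relationship graph.** A *state* is a set of $d$ nodes that induces a connected subgraph of $G$. For $d\ge2$, the graph $G^{(d)}$ joins two states when they share $d-1$ nodes. For $d=1$, it is $G$ itself. In both cases, adjacent states differ by the exchange of one node and have a connected union.

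**Windows.** A *window* is a walk $Y=(x_1,\dots,x_l)$ in $G^{(d)}$. Let $h_j(Y)=1$ if $x_1\cup\dots\cup x_l$ induces a copy of $g_j$, and $h_j(Y)=0$ otherwise. Let $\alpha_j$ be the number of $l$-state walks in $g_j^{(d)}$ that cover all $k$ nodes. Each copy of $g_j$ is the union of exactly $\alpha_j$ windows, so $\sum_Y h_j(Y)=\alpha_jC_j$.

### 2.2 Random Walk and Markov Chain

Let $X_1,X_2,\dots$ be the simple random walk on $G^{(d)}$. Its transition matrix is $P$, and its stationary distribution $\pi$ is proportional to degree. The windows $Y_s=(X_s,\dots,X_{s+l-1})$ form the *expanded Markov chain*, whose transition matrix we call $Q$. The first window $Y_1$ may have any distribution $\varphi$. Put

$$
\pi_e(x_1,\dots,x_l)=\pi(x_1)\prod_{s=1}^{l-1}P(x_s,x_{s+1}),
\qquad
\|\varphi\|_{\pi_e}=\sum_Y\frac{\varphi(Y)^2}{\pi_e(Y)}.
$$

By Cauchy–Schwarz, $\|\varphi\|_{\pi_e}\ge1$.

**Mixing Time.** Let $\tau\ge1$ be the first time at which every row of $P^\tau$ has total variation distance less than $1/8$ from $\pi$. Any two rows of $P^\tau$ are then within distance $1/4$. The means of $f$ under two distributions differ by at most their distance times $\operatorname{osc}(f)$. Hence

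$$
\operatorname{osc}(P^\tau f)\le\tfrac14\operatorname{osc}(f)\qquad\text{for every } f. \tag{2}
$$

**Estimator.** As in [1], let

$$
W=\max_Y\frac1{\pi_e(Y)},\qquad \alpha_{\min}=\min_j\alpha_j,\qquad \Lambda=\min\{\alpha_iC_i,\ \alpha_{\min}C\}.
$$

We assume throughout that $\Lambda>0$ and $\tau<\infty$, since otherwise no finite $n$ satisfies (1). The weights and the estimator are

$$
w_j=\frac{h_j}{\alpha_j\pi_e},\qquad w=\sum_jw_j,\qquad
\hat c_i=\frac{\sum_{s=1}^n w_i(Y_s)}{\sum_{s=1}^n w(Y_s)}.
$$

A zero denominator counts as a failure. The count of windows above gives $\mathbb E_{\pi_e}[w_j]=C_j$, and at most one $w_j$ is nonzero on any window. Therefore

$$
w_i/C_i\ \text{ and }\ w/C\quad\text{have $\pi_e$-mean $1$ and take values in }[0,\,W/\Lambda]. \tag{3}
$$

***Example:*** Let $G$ be the 4-clique with one edge removed, and take $d=1$, $k=3$. There are two induced paths, with $\alpha=2$, and two triangles, with $\alpha=6$. For the triangle, $c_i=1/2$, $W=30$ and $\Lambda=8$.

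## 3. General Framework

### 3.1 Basic Idea

We look for a function $u$ on windows, with values in $[1,r]$ for some $r$ close to $1$, whose expected one-step decrease is proportional to the quantity we want to sum. Passing from the absolute decrease to the relative decrease divides that quantity by $u$. This changes each *nonnegative* term by a factor of at most $r$. A relative-error statement can absorb such a factor, so there is no second-order term to estimate.

### 3.2 Expanded Markov Chain

Put

$$
T=l-1+\tfrac43\tau .
$$

The first lemma solves the Poisson equation, from which we will build $u$.

**Lemma 1.** *Let $F$ be a function on windows with $\mathbb E_{\pi_e}[F]=0$. Then there is a function $\psi$ with $\psi-Q\psi=F$ and $0\le\psi\le T\operatorname{osc}(F)$.*

The second lemma compares the window length with the mixing time.

**Lemma 2.** *We have $l-1\le10\tau$, and hence $T<12\tau$.*

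***Remarks:*** The proofs are in Appendices A and B. Lemma 2 serves only to make $\xi$ independent of $k$. It is trivial for $k\le11$, and for any fixed $k$ one can use $T<(k+1)\tau$ instead.

The argument of [1] also needs such a step to obtain a constant independent of $k$. It identifies the mixing time of the expanded chain with $\tau$, whereas from the worst starting window that mixing time is $\tau+l-1$.

### 3.3 Bound on Sample Size

The next lemma is the core of the proof.

**Lemma 3.** *Let $A$ and $B$ be functions on windows with $\pi_e$-mean $1$ and values in $[0,M]$. For every $r>1$ and every initial distribution,*

$$
\Pr\Big[\sum_{s=1}^nA(Y_s)\ge r^2\sum_{s=1}^nB(Y_s)\Big]\ \le\ r\exp\Big(-\frac{(r-1)^2\,n}{r(r+1)MT}\Big).
$$

Its hypotheses are symmetric in $A$ and $B$, so it controls both tails of the estimator.

**Theorem 4** (Theorem 3 of [1]). *For every $0<\delta<1$ there is a constant $\xi$, depending only on $\delta$, such that for all $0<\epsilon\le1$ and all $n$ satisfying (1),*

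$$
\Pr\big[(1-\epsilon)c_i\le\hat c_i\le(1+\epsilon)c_i\big]>1-\delta .
$$

*This remains true with $\|\varphi\|_{\pi_e}$ replaced by $1$ in (1). For $\delta\le1/2$ one may take $\xi=600$.*

***Remarks:*** Appendix C proves Lemma 3 and Theorem 4. The range $\epsilon\le1$ is implicit in [1], whose proof uses $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. For a fixed $\epsilon>1$, the case $\epsilon=1$ gives the conclusion with constant $\xi\epsilon^2$.

No single $\xi$ can work as $\epsilon\to\infty$ or as $\delta\to1$. In either limit, (1) with $\varphi=\pi_e$ would admit $n=1$. In the example of Section 2, one sample leaves $\hat c_i$ undefined with probability $2/5$, and otherwise gives $0$ or $1$.

## 4. Improved Estimation

Section 4.1 of [1] proposes *corresponding state sampling*. This estimator replaces $\alpha_j\pi_e(Y)$ by $p(Y)$, the total $\pi_e$-mass of the windows that have the same union as $Y$. Let $W'=\max_Y1/p(Y)$.

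Under our standing assumptions, each copy of $g_j$ contributes exactly $1$ to $\mathbb E_{\pi_e}[h_j/p]$. So (3) holds for the new weights with $W'/C_i$ in place of $W/\Lambda$. Our proof uses nothing else about the weights. Theorem 4 therefore holds for this estimator with $W'/C_i$ in place of $W/\Lambda$, which gives the bound stated for it in [1].

## 5. Conclusion

The sample size bound of Chen, Li, Wang and Lui follows from a bounded solution of the Poisson equation and the nonnegativity of the sampling weights. The same argument covers both of their weighting schemes and carries no penalty for the starting point of the walk.

## References

[1] X. Chen, Y. Li, P. Wang, and J. C. S. Lui. A general framework for estimating graphlet statistics via random walk. arXiv:1603.07504, 2016.

[2] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. In *STACS*, 2012. arXiv:1201.0559.

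[3] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.*, 8(3):849–867, 1998.

[4] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 20(79):1–32, 2015.

[5] J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.

[6] M. Saks, A. Srinivasan, and R. Valieva. Concentration from product moments via an additional element of randomness. arXiv:2608.04125, 2026.

[7] P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.*, 56:143–146, 2002.

[8] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098, 2026.

[9] D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930, 2024.

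[10] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28:1–47, 1975.

[11] R. Cerf. A martingale minimax exponential inequality for Markov chains. Preprint, 2022.

[12] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

## Appendix

### A. Proof of Lemma 1

Let $f(x)$ be the expected value of $F$ on the first $l$ states of a walk started at $x$. Then $\mathbb E_\pi[f]=\mathbb E_{\pi_e}[F]=0$ and $\operatorname{osc}(f)\le\operatorname{osc}(F)$. A stochastic matrix never increases oscillation, so (2) gives

$$
\operatorname{osc}(P^sf)\le4^{-\lfloor s/\tau\rfloor}\operatorname{osc}(F)\qquad(s\ge0).
$$

The same bound holds for $\max|P^sf|$, because $P^sf$ has $\pi$-mean zero.

If a window $Y$ ends at $x$, the window $l-1+s$ steps later begins $s$ steps after $x$. Thus $Q^{l-1+s}F(Y)=P^sf(x)$. It follows that $\psi=\sum_{t\ge0}Q^tF$ converges, satisfies $\psi-Q\psi=F$, and has

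$$
\operatorname{osc}(\psi)\le\Big(l-1+\sum_{s\ge0}4^{-\lfloor s/\tau\rfloor}\Big)\operatorname{osc}(F)=T\operatorname{osc}(F).
$$

Subtracting $\min\psi$ from $\psi$ gives the required function. ∎

### B. Proof of Lemma 2

We first show that $k\le3d$. If not, there is a $k$-node tree $S$ made of a center $v$ and three paths (legs) attached to it, each with at least $d$ nodes besides $v$. Since $\alpha_{\min}>0$, some $l$-state walk in $S^{(d)}$ covers all $k=d+l-1$ nodes. Every step of this walk must bring in an unseen node, so the states containing $v$ are consecutive.

The earlier states, if any, have a connected union that avoids $v$, so they lie in one leg. The same holds for the later states. The tip of a remaining leg must therefore share a state with $v$. That state is connected, so it has at least $d+1$ nodes, a contradiction.

Since $C_i>0$, the graph $G$ contains a $k$-node tree. A depth-first tour of this tree is a walk with $2k-1<6d$ entries. Cut the tour into at most six pieces of at most $d$ consecutive entries, and enlarge each piece to a state by adding adjacent nodes. These states cover at least $k$ nodes.

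Any two rows of $P^\tau$ have overlapping supports, so any two states are at most $2\tau$ steps apart in $G^{(d)}$. Each of our states thus has at most $2\tau$ nodes outside the first one. Hence $k\le d+5\cdot2\tau$, which says that $l-1\le10\tau$. ∎

### C. Chernoff Bound for the Estimator

**Proof of Lemma 3.** The function $F=A+(r-1)-rB$ has $\pi_e$-mean zero and oscillation at most $(r+1)M$. Take $\psi$ from Lemma 1 and set

$$
\theta=\frac{r-1}{(r+1)MT},\qquad u=1+\theta\psi .
$$

Then $1\le u\le r$, and

$$
Qu=u-\theta F=u\,(1-\theta F/u)\le u\,e^{-\theta F/u}. \tag{4}
$$

Since $A+r-1$ and $B$ are nonnegative,

$$
\frac Fu=\frac{A+r-1}{u}-\frac{rB}{u}\ \ge\ \frac{A+r-1}{r}-rB\ =:\ D. \tag{5}
$$

Together these give $e^{\theta D}\,Qu\le u$. By the Markov property, the random variables

$$
Z_t=u(Y_{t+1})\exp\Big(\theta\sum_{s=1}^tD(Y_s)\Big)
$$

therefore satisfy $\mathbb E[Z_t\mid Y_1,\dots,Y_t]\le Z_{t-1}$. Hence $\mathbb E[Z_n]\le\mathbb E[Z_0]\le r$.

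On the event $\sum_sA(Y_s)\ge r^2\sum_sB(Y_s)$ we have $\sum_sD(Y_s)\ge n(r-1)/r$, and so $Z_n\ge e^{\theta n(r-1)/r}$. By Markov's inequality, this event has probability at most $r\,e^{-\theta n(r-1)/r}$, as claimed. ∎

**Proof of Theorem 4.** Put

$$
A=w_i/C_i,\qquad B=w/C,\qquad M=W/\Lambda,\qquad r=\sqrt{1+\epsilon}\le\sqrt2 .
$$

Then

$$
\frac{(r-1)^2}{r(r+1)}=\frac{\epsilon^2}{r(r+1)^3}\ge\frac{\epsilon^2}{10+7\sqrt2}>\frac{\epsilon^2}{20}.
$$

By (3), Lemma 3 applies both to $(A,B)$ and to $(B,A)$. So, outside an event of probability at most

$$
2\sqrt2\,\exp\Big(-\frac{\epsilon^2n}{20MT}\Big), \tag{6}
$$

each of the sums $\sum_sA(Y_s)$ and $\sum_sB(Y_s)$ is strictly less than $1+\epsilon$ times the other. Both sums are then positive. Their ratio is $\hat c_i/c_i$, and

$$
1-\epsilon\le\frac1{1+\epsilon}<\frac{\hat c_i}{c_i}<1+\epsilon .
$$

Finally, take

$$
\xi=240\,\frac{\log(2\sqrt2/\delta)}{\log(1/\delta)},
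$$

which is at most $600$ when $\delta\le1/2$. Lemma 2 gives $20T<240\tau$, so (6) is less than $\delta$ whenever $n\ge\xi M\tau\epsilon^{-2}\log(1/\delta)$. Since $\|\varphi\|_{\pi_e}\ge1$, this includes every $n$ satisfying (1). ∎
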